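# Public Chance Makes Unsafe Subgame Refinement Nearly Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Exploitation Search (SES) interpolates between maxmargin search and unsafe search, which fully trusts an estimate of the opponent's range. Its safety bound diverges at the unsafe end, and in the worst case it must. Yet in Flop Hold'em the measured exploitability can fall all the way to that end. We ask which property of a game permits this, and show that a public chance event with many outcomes does. Suppose the players have $n$ and $m$ private hands, and search starts after one of $B$ equally likely boards is dealt. For almost every perturbation of the payoffs, all solutions of unsafe search against a fully mixed model have the same exploitability up to $(n+m-2)/B$, however large the subgames are. For random perturbations of a given size, we bound the exploitability of SES at every exploitation level, allowing inexact ranges and values. The added risk is of order the square root of the available gain and the input errors, plus $\tilde O((n+m)/B)$. Examples show that these rates are tight up to logarithms.

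## 1 Introduction

Strong poker programs refine a precomputed blueprint by solving the subgame they are in. The simplest method, unsafe search, fixes a distribution over the opponent's private information, called a range, and solves the subgame as if that range were certain. It can be highly exploitable even when the range comes from a Nash equilibrium (NE) [Burch et al., 2014, Ganzfried and Sandholm, 2015]. Safe methods therefore add a gadget built from the opponent's counterfactual values. Unsafe search nevertheless often performs well, and recent work still describes it as lacking guarantees [Kubíček et al., 2026].

The experiments of Liu et al. [2022] sharpen this puzzle. Their algorithm, SES, moves from maxmargin search at exploitation level $\alpha=0$ to unsafe search at $\alpha=1$, and their safety bound worsens as $\alpha$ grows. Leduc poker behaves accordingly. In Flop Hold'em Poker (FHP) with accurate ranges, exploitability instead decreases with $\alpha$. They attribute this to the ranges being close to equilibrium. That cannot be the whole reason, because unsafe search fails in matching pennies with the exact equilibrium range.

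In this paper, we identify a second ingredient: **the number of boards relative to the number of hands**. Unsafe search fails when the range leaves the searcher indifferent between strategies that treat individual opponent hands very differently. Equilibrium play creates such ties. However, ranges are chosen before the board is dealt. They have $n+m-2$ degrees of freedom, so in general position they can create ties on only that many boards.

We turn this observation into three guarantees. The first holds for almost every perturbation of an arbitrary game and extends to nested search without gadgets. The second is a smoothed bound for SES on the whole interval $\alpha\in[0,1]$. The third covers ranges in which some hands are very rare. None of them changes the search objective or depends on the size of the subgames. We complement them with lower bounds, and with games that reproduce two qualitative findings of Liu et al.

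## 2 Related work

**Search in imperfect information games.** Resolving, maxmargin and reach methods obtain safety from counterfactual values [Burch et al., 2014, Moravčík et al., 2016, Brown and Sandholm, 2017]. Kubíček et al. [2026] use blueprint ranges to select among gadget equilibria. Sokota et al. [2023] remove the gadget by regularizing the objective.

For unsafe search itself, Ganzfried and Sandholm [2015] give a conditional guarantee. It assumes that near-equilibria of the endgame are near-optimal in the full game. Brown and Sandholm [2019] start unsafe search at the beginning of a betting round, and the intuition that a wide chance event helps there is theirs. To our knowledge, it has not previously been proved or quantified.

**Opponent exploitation.** Liu et al. [2022] bound the excess exploitability of SES by $2\Delta/(1-(2\tau+1)\alpha)$ when the denominator is positive. Here $\Delta$ is a value error and $\tau$ is a relative range error. Milec et al. [2021] combine search with the restricted Nash response of Johanson et al. [2007]. They bound exploitability by $p/(1-p)$ times the gain, where $p$ is the weight on the model. Both bounds diverge when the model is fully trusted. Ge et al. [2024] keep safety by retaining value constraints. Our bounds stay finite at full trust, at the price of a genericity assumption.

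**Genericity and smoothing.** The closest idea outside game solving is that generic prices leave few buyers indifferent [Devanur and Hayes, 2009, Hsu et al., 2016]. In our argument, ranges play the role of prices and boards the role of buyers. We also use the view of counterfactual values as supergradients [Brown et al., 2020], smoothed analysis [Spielman and Teng, 2004], and randomized smoothing [Duchi et al., 2012]. Ruan [2024] studies the related uniform convergence of subdifferentials.

## 3 Notations and background

We consider finite two-player zero-sum games with perfect recall. P1 is the opponent and has utilities in $[0,1]$. P2 searches.

**Definition 3.1.** A *cut of type $(n,m,\kappa)$* is a set $\mathcal L$ of public states, called **lines**, none below another, with two properties.

- At each line, P1 has at most $n$ augmented infosets and P2 has at most $m$. We call them **hands**.
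- At every node of a line, chance publicly deals a **board**, and no board has probability above $\kappa$.

Board probabilities may depend on the hands, as they do with card removal. Line $\ell$ and board $b$ determine a subgame, whose top infosets for P1 are the triples $I=(\ell,h,b)$ with $h$ a hand. The rest of the game is the **trunk**.

**Definition 3.2.** Given **stakes** $\theta_I\in(0,1]$, the perturbed game multiplies all utilities below $I$ by $\theta_I$. For $\nu\in(0,1]$, the stakes are *$\nu$-smooth* if the variables $-\log\theta_I$ are independent and each has a density $\varphi$ with
$$\big\|\sqrt{\varphi(\cdot+a)}-\sqrt\varphi\big\|_2\le |a|/\nu\quad\text{for all }a.$$

Our *standard example* is $\varphi(s)=\frac{2}{\pi\nu}\sin^2(s/\nu)$ on $[0,\pi\nu]$. It qualifies because $\|(\sqrt\varphi)'\|_2=1/\nu$, and it changes each utility by at most $\pi\nu$. Values and exploitabilities refer to the perturbed game unless stated otherwise.

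Fix a trunk strategy $r$ for P2. A **continuation** $y$ gives P2's sequence-form strategy in every subgame. We write $\exp(y)$ for the exploitability of $(r,y)$, and $CBV^y(I)$ for P1's best-response value conditional on $I$. Infosets excluded by $r$ and chance are omitted.

A trunk strategy $x$ of P1 is **$\rho$-mixed** if P1's own probability of playing to each hand of each line is at least $\rho$. It is **fully mixed** if this holds for some $\rho>0$. Let $\pi^x(I)$ be the probability of reaching $I$ under $x$, $r$ and chance. Define
$$U(x,y)=\sum_I\pi^x(I)\,CBV^y(I),\qquad R(x,y)=U(x,y)-\min_{y'}U(x,y').$$
The possible outputs of **unsafe search** against $x$ are exactly the continuations with regret $R(x,y)=0$. Payoffs in the trunk do not depend on $y$, so
$$\exp(y)-\exp(y^\circ)\le\max_{x'}\,[U(x',y)-U(x',y^\circ)].\tag{1}$$

Given reference values $v(I)$ and an estimated range $\hat p_S$, **SES** maximizes in each subgame $S$
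$$\alpha\sum_{I}\hat p_S(I)\big(v(I)-CBV^y(I)\big)+(1-\alpha)\min_{I}\big(v(I)-CBV^y(I)\big),\tag{2}$$
where $I$ runs over the top infosets of $S$.

## 4 Safety guarantees

Each theorem holds simultaneously for all trunk strategies of both players. The blueprint and the opponent model may therefore be computed after the stakes are drawn. Proofs are in Appendix A.

### 4.1 Generic games

**Theorem 4.1.** *(generic safety) Fix a game and a cut of type $(n,m,\kappa)$. For Lebesgue-almost every choice of stakes, the following holds for every $r$ and every fully mixed $x$. If $R(x,y)=R(x,y^\circ)=0$, then*
$$\exp(y)\le\exp(y^\circ)+(n+m-2)\kappa.\tag{3}$$

Thus if one output of unsafe search is safe, all outputs are nearly safe. FHP has $n=m=1326$ and $\kappa=1/\binom{48}{3}$, so the last term is below $0.16$. In Leduc it equals $2.5$ and is vacuous. Some perturbation is necessary, since inserting identical boards into matching pennies leaves unsafe search as exploitable as before.

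Fully mixed models can be obtained from small trembles. Consider cuts of types $(n_k,m_k,\kappa_k)$ for $k=1,\dots,K$, each inside the subgames of the preceding cut and each with its own stakes. **Nested unsafe search** does the following at the root and after each deal.

1. Solve the remaining game exactly from the current ranges, requiring P1 to put weight $\eta$ on uniform play until the next cut.
2. Follow this solution until the next cut, and use it to update both ranges.

**Corollary 4.2.** *(nested safety) For almost every choice of stakes, if $\eta>0$ is sufficiently small in each solve, nested unsafe search has exploitability at most $\sum_k(n_k+m_k-2)\kappa_k$, whichever solutions the solver returns.*

This procedure passes no counterfactual values between solves.

### 4.2 Smoothed games

Theorem 4.1 needs exact solutions. Perturbations of a given size make it robust. For $\rho,\beta\in(0,1]$, let
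$$L=\frac{\sqrt n}{\nu},\qquad \Lambda=(n+m)\log\frac{2nm}{\nu\rho\kappa}+\log\frac{|\mathcal L|}{\beta}.$$
Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 4.3.** *(safety at every exploitation level) With probability at least $1-\beta$ over $\nu$-smooth stakes, for every $r$, every $\rho$-mixed $x$, and all continuations $y,y^\circ$,*
$$\exp(y)\le\exp(y^\circ)+C\sqrt{\frac L\rho\big(R(x,y)+R(x,y^\circ)\big)}+C\kappa\Lambda.\tag{4}$$
*In particular, let $\gamma=R(x,y^\circ)$ and $\Delta=\max_I|v(I)-CBV^{y^\circ}(I)|$. Suppose each $\hat p_S$ is within $\ell_1$ distance $\epsilon$ of the range that $x$ induces in $S$. Then for every $\alpha\in[0,1]$, every output $y$ of SES satisfies*
$$\exp(y)\le\exp(y^\circ)+C\sqrt{\frac L\rho\big(\gamma+\alpha\epsilon+2(1-\alpha)\Delta\big)}+C\kappa\Lambda.\tag{5}$$

The benchmark $y^\circ$ may be the blueprint or the least exploitable continuation. The quantity $\gamma$ is the most that can be gained over it against an opponent who plays $x$ in the trunk and best responds afterwards. So a model that offers little to exploit also creates little risk.

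The bound has no threshold in $\alpha$. It decreases with $\alpha$ when $\epsilon<2\Delta$ and increases when $\epsilon>2\Delta$. This is the qualitative pattern that Liu et al. report for FHP.

The factor $1/\rho$ is costly when some hands are rare. At $\alpha=1$, a relative error bound on the range reduces this dependence to a logarithm. Call $x$ and $\tilde x$ **$\tau$-close** if, at each line and after one common rescaling, their probabilities of playing to each hand have ratios in $[e^{-\tau},e^\tau]$.

**Theorem 4.4.** *(rare hands) On the same event, for every $r$ and all $\tau$-close, $\rho$-mixed $x,\tilde x$, if $R(x,y)=R(\tilde x,y^\circ)=0$, then*
$$\exp(y)\le\exp(y^\circ)+2L\tau+C\sqrt{\kappa\Lambda}.\tag{6}$$

## 5 Examples

All examples have one line, $m=1$, and $B$ equally likely boards. Random stakes follow the standard example. The propositions are proved in Appendix B.

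### 5.1 Ties

Let $2\le n\le B+1$. P1 secretly picks a hand in $\{1,\dots,n\}$. On board $b<n$, P2 guards either hand $b$ or hand $n$, and P1 wins 1 if he holds the other of these two. All other utilities are 0.

**Proposition 5.1.** *For all stakes in $[1-1/n,1]$, this game has a fully mixed NE strategy $x$ and a continuation $y$ with $R(x,y)=0$ and $\exp(y)\ge(n-3)/B$.*

The upper bound (3) is $(n-1)/B$ here, so its leading constant is sharp. Taking $\nu=1/(\pi n)$ shows that the last term of (5) is necessary up to logarithms.

### 5.2 Inexact models

P1 privately sees a uniform signal in $\{1,\dots,k\}$. He either quits with utility 0 or secretly picks a side, $+$ or $-$. Thus $n=2k$. After the deal P2 guesses the side, and P1 wins 1 if the guess is wrong.

Let $\rho\le1/4$ and $\nu\le1/5$. The model $x^u$ picks side $\pm$ with probability $2\rho(1\pm u)$. Let $y^u$ be the almost surely unique output of unsafe search against it, and let $y^*$ be an NE strategy.

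**Proposition 5.2.** *For $0<u\le\nu/\sqrt k$ there is $d\ge Lu/100$, tending to 0 with $u$, such that almost surely as $B\to\infty$,*
$$\liminf\exp(y^u)\ge d,\qquad \gamma:=\limsup R(x^u,y^*)\le4\rho ud,\qquad \exp(y^0)\to0.$$

Hence $d\ge\frac1{20}\sqrt{L\gamma/\rho}$, which matches (5) jointly in $n,\nu,\rho$ and $\gamma$. Since $x^u$ and $x^0$ are $2u$-close, the term $L\tau$ in (6) is also tight.

### 5.3 Rare hands

**Proposition 5.3.** *There is an absolute constant $c_0>0$ with the following property. For $\nu=1/5$, $n\ge3$, and every sufficiently large multiple $B$ of $n-2$, there is a game in which, with probability at least $c_0$, two $B^{-7}$-mixed, $(2/B)$-close models lead unsafe search to exploitabilities differing by at least $c_0\sqrt{n/B}$.*

The square root in (6) is therefore unavoidable if the dependence on $\rho$ is to be logarithmic.

### 5.4 Comparison with maxmargin and EXP-STRATEGY

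Full trust can be strictly safer than none. In the game of Section 5.2, use the model $x^0$, and take the reference values from the blueprint that always guesses $+$. Any other strategy gives the $+$ hands a negative margin, so SES at $\alpha=0$ returns the blueprint. Its limiting exploitability is at least $\mathbb E\theta/2\ge1/4$. At $\alpha=1$, exploitability tends to 0.

It also matters that SES trusts only the opponent's past. The EXP-STRATEGY ablation of Liu et al. trusts the model inside the subgame as well. At $\alpha=1$, their Table 1 reports exploitability 981 for it and 55 for SES.

Boards cannot protect this ablation. Let the players play matching pennies entirely after the deal, so that $n=m=1$, with stakes in $[1/2,1]$. SES is unexploitable for every $\alpha$. A best response to an arbitrarily slightly biased model is pure, and has exploitability at least $1/4$ for every $B$.

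## 6 Conclusion

When boards greatly outnumber hands, unsafe search from accurate, fully mixed ranges is nearly safe in generic games. In smoothed games, SES has a safety bound at every exploitation level.

These results concern perturbed games, and they do not certify the numerical exploitability of unperturbed FHP. They are also vacuous after a single turn or river card, where hands outnumber boards. Whether private information provides a similar protection there remains open.

## A Proofs

We work with one line at a time and suppress its index. We take it to have exactly $n$ and $m$ hands, since fewer hands only improve the estimates. The symbol $\circ$ between vectors denotes the coordinatewise product.

Let $\pi_{hj}$ be the total chance probability of the nodes with hands $(h,j)$. Let $x_h$ and $r_j$ be the players' own reach probabilities, which are well defined by perfect recall. Put $\mu_h=\sum_j\pi_{hj}r_j$ and $r(j|h)=\pi_{hj}r_j/\mu_h$, with $r(\cdot|h)=0$ if $\mu_h=0$.

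For a pure subgame plan $a$ of P1, let $G_{hjb}(a,y_b)$ be $\Pr(b|h,j)$ times his unperturbed expected utility given $(h,j,b)$. It is affine in $y_b$ and does not depend on $r$. Define
$$f_{hb}(y_b)=\max_a\sum_jr(j|h)\,G_{hjb}(a,y_b),\qquad c_h(y)=\sum_b\theta_{hb}f_{hb}(y_b).$$
Then $0\le f_{hb}\le\Pr(b|h)\le\kappa$ and $0\le c_h\le1$. Restoring the line index and writing $p^x_{\ell h}=x_{\ell h}\mu_{\ell h}$, we have
$$U(x,y)=\sum_\ell\langle p^x_\ell,c_\ell(y)\rangle,\qquad\sum_\ell\|p^x_\ell\|_1\le1.\tag{7}$$

### A.1 Proof of Theorem 4.1

Let $W_b(r,y_b)=(\mu_hf_{hb}(y_b))_h$. Call board $b$ *tied* at $(x,r,\theta_b)$ if two minimizers of $\langle x\circ\theta_b,W_b(r,y_b)\rangle$ have different vectors $W_b$. This condition is first-order definable over the reals, hence semialgebraic.

Ties are unchanged by rescaling $x$ or $r$, and there are none if $r=0$. We may therefore restrict $(x,r)$ to a product of two simplices with $x>0$. This set has dimension $D=n+m-2$.

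We use three facts about semialgebraic sets [van den Dries, 1998, Chapter 4].

- A subset of $\mathbb R^N$ is Lebesgue-null exactly when its dimension is below $N$.
- Projections do not increase dimension.
- A set with fibers of dimension at most $d_2$ over a base of dimension $d_1$ has dimension at most $d_1+d_2$.

Fix $(x,r)$. The vector $W_b$ of any minimizer is a supergradient of the concave function $w\mapsto\min_{y_b}\langle w,W_b(r,y_b)\rangle$ at $x\circ\theta_b$. A concave function is differentiable almost everywhere. Since $x>0$, the vectors $\theta_b$ that tie board $b$ form a null set, of dimension at most $n-1$.

Now fix $D+1$ boards. The tuples consisting of $x$, $r$ and stakes on these boards for which all of them are tied form a set of dimension at most
$$D+(D+1)(n-1)=(D+1)n-1.$$
Its projection to the $(D+1)n$ stakes is null. There are finitely many lines and sets of boards. So for almost all stakes, every $(x,r)$ ties at most $D$ boards per line.

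If $y$ and $y^\circ$ both have zero regret, both are minimizers on every board. Their values agree on untied boards, so $|c_h(y)-c_h(y^\circ)|\le D\kappa$ for every hand. Equations (1) and (7) give (3). ∎

### A.2 Proof of Corollary 4.2

We first recall why small trembles cost nothing, as in Farina and Sandholm [2021]. In one solve, let $x$ be P1's strategy until the next cut, and let $y$ be P2's whole remaining strategy. Let $\Phi(x,y)$ be P1's payoff if he best responds after that cut. It is affine in $x$ and convex piecewise linear in $y$.

Put $J(y)=\max_x\Phi(x,y)$ and let $\bar x$ be uniform play. With trembles, P2 minimizes $(1-\eta)J(y)+\eta\Phi(\bar x,y)$. By Hoffman [1952], $J(y)-\min J\ge c\cdot\operatorname{dist}(y,\arg\min J)$ for some $c>0$. Since $\Phi(\bar x,\cdot)$ is Lipschitz, every minimizer also minimizes $J$ when $\eta$ is small.

Let $\sigma^{(k)}$ be P2's strategy when she stops re-solving after cut $k$. By the preceding paragraph, $\sigma^{(0)}$ is an NE strategy.

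At cut $k$, the strategies $\sigma^{(k-1)}$ and $\sigma^{(k)}$ share a trunk, and the accumulated model of P1 is fully mixed. The first has zero regret against this model, because each preceding solve returned a saddle point. The second has zero regret because each new solve minimizes $J$.

By Fubini's theorem, the conclusion of Theorem 4.1 holds at all cuts for almost all stakes. Hence $\exp(\sigma^{(k)})\le\exp(\sigma^{(k-1)})+(n_k+m_k-2)\kappa_k$. Summing over $k$ finishes the proof. ∎

### A.3 Three lemmas

For $w\in\mathbb R^n$, let $V_b(w)=\min_{y_b}\langle w\circ\theta_b,f_b(y_b)\rangle$ and $V=\sum_bV_b$. For $p,q\ge0$ and $t>0$, define
$$D_b^+=\frac{V_b(p+tq)-V_b(p)}t,\qquad D_b^-=\frac{V_b(p)-V_b(p-tq)}t,\qquad D^\pm=\sum_bD_b^\pm.$$
Concavity and the bounds on $f$ give
$$0\le D_b^+\le D_b^-\le\sum_hq_h\Pr(b|h).\tag{8}$$
Expectations below are over the stakes, with $(r,p,q)$ held fixed.

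**Lemma A.1.** *Let $R_\ell(y)=\langle p,c(y)\rangle-V(p)$. Then*
$$D^+-R_\ell(y)/t\le\langle q,c(y)\rangle\le D^-+R_\ell(y)/t.$$

**Proof:** Rearrange the two inequalities $\langle p\pm tq,c(y)\rangle\ge V(p\pm tq)$. ∎

For $w\ge0$, let $F_b(w)$ be the value of $f_b$ at the least-norm minimizer of $\langle w,f_b(y_b)\rangle$. This map is semialgebraic, hence measurable, and is invariant under positive scaling. Put
$$g(p)=\mathbb E\sum_b\theta_b\circ F_b(p\circ\theta_b).$$

**Lemma A.2.** *If $p'_h=\lambda e^{a_h}p_h$ with $\lambda>0$ and $|a_h|\le a$, then $\|g(p)-g(p')\|_\infty\le2La$. If $q\le p/\rho$ and $t\le\rho/2$, then*
$$\big|\mathbb ED^\pm-\langle q,g(p)\rangle\big|\le4Lt\|q\|_1/\rho.$$

**Proof:** Fix $b$ and let $\xi=-\log\theta_b$. The squared Hellinger distance $\|\sqrt\varphi-\sqrt\psi\|_2^2$ is subadditive over products, and its square root bounds total variation. So the laws of $\xi$ and $\xi+(a_h)_h$ are within total variation $a\sqrt n/\nu=La$.

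We can therefore couple two copies $\xi,\xi'$ so that $\xi'=\xi+(a_h)_h$ except with probability $La$. When the coupling succeeds, $p'\circ\theta'_b=\lambda p\circ\theta_b$. The vectors $F_b$ then agree, and $|\theta_{hb}-\theta'_{hb}|\le a$. Board $b$ thus contributes at most $(a+La)\Pr(b|h)$ to $|g_h(p)-g_h(p')|$. Summing over $b$ and using $L\ge1$ proves the first claim.

Next, use the minimizers at $p\pm tq$ as candidates at $p$. This gives
$$\langle q,g(p+tq)\rangle\le\mathbb ED^+\le\mathbb ED^-\le\langle q,g(p-tq)\rangle.$$
Since $|\log(1\pm s)|\le2s$ for $0\le s\le1/2$, the first claim applies with $a=2t/\rho$. ∎

Let $\mathcal T=\{\rho2^{-i}:1\le i\le\lceil\log_2(2L/\kappa)\rceil\}$. Its least element $t_0$ lies between $\rho\kappa/(4L)$ and $\rho\kappa/(2L)$.

**Lemma A.3.** *With probability at least $1-\beta$, for all lines, all $t\in\mathcal T$, all $r$ and all $p,q\ge0$, with $M=\|p\|_1+\|q\|_1$,*
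$$D^--D^+\le2\,\mathbb E[D^--D^+]+CM\kappa\Lambda,\qquad|D^\pm-\mathbb ED^\pm|\le CM\sqrt{\kappa\Lambda}.$$

**Proof:** By homogeneity, assume $M=1$. First fix all parameters. By (8), the variables $Z_b=D_b^--D_b^+$ are independent and lie in $[0,\kappa]$. Since $\mathbb Ee^{Z_b/\kappa}\le e^{2\mathbb EZ_b/\kappa}$,
$$\Pr\big[D^--D^+>2\,\mathbb E[D^--D^+]+\kappa s\big]\le e^{-s}.$$
The upper bounds in (8) are each at most $\kappa$ and sum to at most 1. Their squares therefore sum to at most $\kappa$, and Hoeffding's inequality gives
$$\Pr\big[|D^\pm-\mathbb ED^\pm|>\sqrt{\kappa s}\big]\le2e^{-2s}.$$

To make these estimates uniform, set $\zeta=t\kappa$ and $N=\lceil m/\zeta\rceil$. Partition the pairs $(p,q)$ by a grid of side $\zeta/n$, which has at most $(1+n/\zeta)^{2n}$ cells. Partition the vectors $r$ by the signs of the linear forms
$$\pi_{hj}r_j-\frac iN\sum_{j'}\pi_{hj'}r_{j'},\qquad h\le n,\quad j\le m,\quad 0\le i\le N.$$
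Any $H$ linear forms on $\mathbb R^m$ have at most $\sum_{i\le m}2^i\binom Hi\le(2H+1)^m$ sign patterns. The joint partition therefore has at most $e^{C\Lambda}$ cells, and it does not depend on the stakes.

Within a cell, each of $p$, $q$ and $r(\cdot|h)$ varies by at most $\zeta$ in $\ell_1$. Because $0\le G_{hjb}\le\Pr(b|h,j)$, each $c_h(y)$ varies by at most $\zeta$. Hence $V(p)$ varies by at most $2\zeta$, and $V(p\pm tq)$ by at most $3\zeta$. Both $D^\pm$ and $\mathbb ED^\pm$ then vary by at most $5\zeta/t=5\kappa$.

Take $s=C\Lambda$ and apply a union bound over the lines, over $\mathcal T$, and over one point in each cell. The $O(\kappa)$ errors are absorbed because $\kappa\le1\le\Lambda$. ∎

### A.4 Proof of Theorem 4.3

Assume the event of Lemma A.3 and fix any $x'$. On each line, take $p=p^x_\ell$ and $q=p^{x'}_\ell$. Then $q\le p/\rho$, and by (7) the masses $M$ sum to at most 2.

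Put $R_0=R(x,y)+R(x,y^\circ)$. Summing Lemmas A.1–A.3 over the lines gives, for every $t\in\mathcal T$,
$$U(x',y)-U(x',y^\circ)\le\frac{R_0}t+\frac{32Lt}\rho+C\kappa\Lambda.$$
Let $t^*=\sqrt{R_0\rho/L}$. If $t^*>\rho/2$, then $\sqrt{LR_0/\rho}>1/2$ and (4) is trivial. Otherwise choose the least $t\in\mathcal T$ with $t\ge t^*$. Then $t\le\max(2t^*,t_0)$, and (1) gives (4).

For (5), fix a subgame and let $\delta(I)=CBV^y(I)-CBV^{y^\circ}(I)\in[-1,1]$. Comparing objective (2) at $y$ and at $y^\circ$ yields
$$\alpha\langle\hat p_S,\delta\rangle+(1-\alpha)\max_I\delta(I)\le2(1-\alpha)\Delta.$$
Let $p_S$ be the range induced by $x$. We have $\langle\hat p_S,\delta\rangle\ge\langle p_S,\delta\rangle-\epsilon$ and $\max_I\delta(I)\ge\langle p_S,\delta\rangle$. Therefore
$$\langle p_S,\delta\rangle\le\alpha\epsilon+2(1-\alpha)\Delta.$$
Weighting the subgames by their reach probabilities gives $R(x,y)\le\gamma+\alpha\epsilon+2(1-\alpha)\Delta$. Substituting this into (4) proves (5). ∎

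### A.5 Proof of Theorem 4.4

Fix $x'$. On each line, take $p=p^x_\ell$, $\tilde p=p^{\tilde x}_\ell$, $q=p^{x'}_\ell$ and $t=t_0$. The regrets vanish and $Lt_0/\rho\le\kappa$, so Lemmas A.1–A.3 give
$$\langle q,c(y)\rangle\le\langle q,g(p)\rangle+C(\|p\|_1+\|q\|_1)\sqrt{\kappa\Lambda},$$
$$\langle q,c(y^\circ)\rangle\ge\langle q,g(\tilde p)\rangle-C(\|\tilde p\|_1+\|q\|_1)\sqrt{\kappa\Lambda}.$$
By Lemma A.2, $\langle q,g(p)-g(\tilde p)\rangle\le2L\tau\|q\|_1$. Subtracting, summing over the lines and applying (1) gives (6). ∎

## B Proofs for the examples

### B.1 Proof of Proposition 5.1

For $b<n$, write $s_b=\theta_{nb}$ and $s'_b=\theta_{bb}$. Put
$$A=\sum_{b<n}s_b,\qquad Z=1+\sum_{b<n}s_b/s'_b,\qquad w=A/Z.$$
Let $x_n=1/Z$ and $x_b=s_b/(s'_bZ)$. P2 is indifferent on every board, so every continuation has zero regret and concedes $w/B$ to $x$.

We have $w\le A/(1+A)\le1-1/n\le s'_b$. P2 can therefore guard hand $n$ with probability $w/s'_b$ on board $b$. Hand $b$ then earns $w/B$, and hand $n$ earns $(A-w(Z-1))/B=w/B$. So the game has value $w/B$, and $x$ is an NE strategy.

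If P2 never guards hand $n$, that hand earns $A/B$. Finally,
$$A-w\ge(n-2)(1-1/n)\ge n-3.\qquad∎$$

### B.2 Proof of Proposition 5.2

The stakes lie in $[1/2,1]$. On one board, let $A^\pm$ be the average stake of the $k$ hands with side $\pm$. The strategy $y^u$ guesses $+$ on the event $E_u=\{(1+u)A^+>(1-u)A^-\}$. Define
$$a_-=\mathbb E[A^-\mathbf 1_{E_u}],\quad a_+=\mathbb E[A^+\mathbf 1_{E_u^c}],\quad d=\frac{a_--a_+}2,\quad\bar v=\tfrac12\mathbb E\min(A^+,A^-).$$
Note that $a_++a_-\ge2\bar v$. All limits below follow from the strong law of large numbers.

By symmetry, each hand earns $\bar v+o(1)$ against $y^0$. Choosing a uniform side guarantees P1 at least $\bar v-o(1)$. Hence the value tends to $\bar v$, and $\exp(y^0)\to0$.

Against $y^u$, side $-$ earns $a_-\ge\bar v+d$ in the limit. Moreover, $U(x^u,y^*)\le4\rho\bar v+o(1)$, while
$$U(x^u,y^u)\to2\rho\big[(1+u)a_++(1-u)a_-\big]\ge4\rho\bar v-4\rho ud.$$
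This proves the three limits.

By symmetry, $2d=\mathbb E[(A^++A^-)\mathbf 1_{E_u\setminus E_0}]$, which tends to 0 with $u$. Since $A^++A^-\ge1$, it also follows that $d\ge\frac14\Pr[|A^+-A^-|<u]$.

Put $s=\nu/\sqrt k$. Each $A^\pm$ has standard deviation at most $2s$, so it lies within $4s$ of its mean with probability at least $3/4$. Cover that interval by at most $9s/u$ disjoint half-open intervals of length $u$. By independence and Cauchy–Schwarz, $A^+$ and $A^-$ fall in the same one with probability at least $(3/4)^2u/(9s)$. Thus $d\ge u\sqrt k/(64\nu)\ge Lu/100$. ∎

### B.3 Proof of Proposition 5.3

Let $k=n-2$. P1 secretly picks a hand in $\{0,*,1,\dots,k\}$. Divide the boards into $k$ groups of size $N=B/k$. On a board in group $i$, P2 picks an integer $s$ with $|s|\le B$. The unperturbed utilities are:

- $e^{s/B}/100$ for hand $i$;
- $e^{-s/B}/100$ for hand $*$;
- $s\bmod2$ for hand 0;
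- 0 for all other hands.

For $\omega\in\{0,1\}^k$, let the model $x^\omega$ give hands $0$, $*$ and $i$ weights proportional to $B^{-5}$, $1$ and $e^{2\omega_i/B}$. For large $B$, these models are $B^{-7}$-mixed and pairwise $(2/B)$-close.

Ignoring hand 0 and using these unnormalized weights, P2 minimizes a multiple of $\cosh((s-z_b)/B)$ with coefficient at least $1/100$, where
$$z_b=\frac B2\log\frac{\theta_{*b}}{\theta_{ib}}-\omega_i.$$
The logarithm has a bounded density on $[-\log2,\log2]$. So with probability $1-O(1/B)$, no $z_b$ is within $B^{-2}$ of a half-integer. The nearest integer then beats every other choice by $\Omega(B^{-4})$, and hand 0 cannot change the decision. On this event, flipping $\omega_i$ flips the parity of P2's action on every board of group $i$.

This flip changes the value of hand 0 by $Y_i/B$, where $Y_i=\sum_b\pm\theta_{0b}$ has its signs given by the parities of the nearest integers. Unconditionally, $Y_i$ is a sum of $N$ independent, identically distributed terms of absolute value in $[1/2,1]$. Hence
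$$\mathbb EY_i^2\ge\max\{N/4,(\mathbb EY_i)^2\},\qquad\mathbb EY_i^4\le C\big(N^2+(\mathbb EY_i)^4\big).$$
By the Paley–Zygmund inequality, $|Y_i|\ge\sqrt N/4$ with probability at least an absolute constant $c_1$. With probability at least $c_1/2$, this holds in at least $c_1k/2$ groups.

Choose the two models that maximize and minimize the value of hand 0. These values differ by $\sum_i|Y_i|/B\ge(c_1/8)\sqrt{k/B}$. The larger one is at least $1/4$, while every other hand always earns at most $e/100$. The two exploitabilities therefore differ by at least
$$\min\{(c_1/8)\sqrt{k/B},\,1/5\}\ge c_0\sqrt{n/B}.\qquad∎$$
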